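# A Square-Root Sample Bound for Learning Bipartite Matchings with Linear Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learned matching predictors commonly score each edge linearly in $d$ parameters and return a maximum weight perfect matching. Without margin or noise assumptions, the standard analysis needs on the order of $dn\log n/\epsilon^2$ examples to come within $\epsilon$ of the best such predictor on $n$ nodes per side. We prove that $O(d\sqrt n\log^{3/2}n/\epsilon^2)$ examples suffice, for every distribution, every feature map and every loss in $[0,1]$, including the normalized Hamming loss. The proof also shows that a parametric assignment problem has at most $\exp(O(\sqrt n\log^{3/2}n))$ breakpoints. To our knowledge, this is the first subexponential bound for that problem. Both results extend to totally unimodular linear programs whose $m$ variables lie in $[0,m]$. For this class, and already for graph cuts, we determine the worst-case sample complexity under Hamming loss: for $d\ge2$ it is $d\sqrt m/\epsilon^2$ up to logarithmic factors. For matchings we prove a lower bound of order $d\log^2n/\epsilon^2$ when $d\ge2$ and $\epsilon\ge1/n$, so a gap remains there. The guarantees concern the number of examples and not training time.

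## 1 Introduction

How many labeled examples does it take to learn which elements of two sets belong together? The usual predictor gives each candidate pair a potential that is linear in a parameter vector and then runs the Hungarian algorithm. Conditional random fields (Petterson et al., 2009), structured support vector machines (Tsochantaridis et al., 2005), and the marginal version of adversarial bipartite matching (Fathony et al., 2018) all predict this way. They differ in how they choose the parameters.

Fathony et al. (2018) ask for a training method that actually minimizes the Hamming loss. They study this through Fisher consistency, which supposes that the true distribution is known and that the potentials may be arbitrary functions. Their experiments, like most applications, use a few dozen features and a finite sample. Two requirements are natural in that setting:

- **Consistency within the model:** the learner should approach the loss of the best linear potentials, however noisy the data and however poor the features; and
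- **Sample efficiency:** the number of examples should grow slowly with the size $n$ of the matching.

Existing analyses give up one of these. Margin bounds depend mildly on $n$, but they compare the learner with a margin loss that can be far above the best Hamming loss. Counting bounds make the right comparison, but they pay for the logarithm of the number of permutations. Improving the count runs into an old problem in parametric optimization: how many matchings can become optimal as the edge weights move along a line? The known bounds are $2^{\Omega(\log^2n)}$ and $2^{O(n)}$ (Carstensen, 1983a; Hrubeš & Yehudayoff, 2021). Section 2 reviews these results.

We reduce the dependence on $n$ in both upper bounds to roughly $\sqrt n$. Our approach groups weight vectors by the approximate relative weights they give to *short* alternating cycles, and proves that each group has few optimal matchings. The argument applies to totally unimodular prediction problems in general. We then show that the square root is optimal for that class, and that for matchings some dependence on $n$ is unavoidable.

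## 2 Previous Bounds and Their Limitations

### 2.1 Bipartite Matching and Unimodular Tasks

An instance $x$ consists of $d$ feature matrices $X_1,\dots,X_d\in\mathbb R^{n\times n}$. Parameters $\theta\in\mathbb R^d$ give weights $w=\sum_l\theta_lX_l$. The prediction $f_\theta(x)$ is a permutation $\pi$ maximizing $\sum_iw_{i,\pi_i}$. Equivalently, it is a vertex maximizing $w\cdot y$ over the Birkhoff polytope of doubly stochastic matrices.

More generally, a **unimodular task** with $m$ coordinates is a nonempty polytope
$$P=\{y\in\mathbb R^m:Ay=b,\ y\ge0\}\subseteq[0,m]^m,\tag{1}$$
where $A$ is totally unimodular and $b$ is integral. Its vertices are integral. Features lie in $\mathbb R^m$, and $f_\theta(x)$ is a vertex of the optimal face
$$F(w)=\operatorname*{argmax}_{y\in P}\ w\cdot y .$$
Ties may be broken by any fixed rule that depends only on $x$ and $F(w)$. After adding slack variables, this form covers every totally unimodular system of inequalities with integral right-hand side on the unit cube. Matching is the case $m=n^2$.

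A second example is the **graph cut task**, or binary associative Markov network (Taskar et al., 2004). On a graph $(V,E)$ it predicts the labeling $y\in\{0,1\}^V$ that maximizes
$$\sum_{v\in V}w_vy_v+\sum_{uv\in E}\max(w_{uv},0)\,y_uy_v .$$
It has the form (1) with $m=2|V|+4|E|$ coordinates: $y_a$ and $1-y_a$ for $a\in V\cup E$, and $y_u-y_{uv}$ and $y_v-y_{uv}$ for $uv\in E$.

### 2.2 Performance Evaluation and Sample Complexity

The **normalized Hamming loss** is the fraction of nodes that receive the wrong partner or, for cuts, the wrong label. The **sample complexity** is the least $N$ for which some learner has the following guarantee. For every distribution of labeled instances, given $N$ independent examples, with probability at least $1-\delta$ it returns a predictor whose expected loss is within $\epsilon$ of the infimum over all $f_\theta$. The returned predictor need not be of the form $f_\theta$. When $\delta$ is not shown, it is a small constant.

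### 2.3 Margin Approach

Margin bounds for structured prediction (Taskar et al., 2003; Cortes et al., 2016) can have only logarithmic dependence on the number of output variables. They require bounds on the norms of the features and parameters, and they also charge for predictions that are correct by a small margin. They therefore do not bound the sample complexity just defined.

Other guarantees address different goals. Daniely & Shalev-Shwartz (2014) remove the dependence on the number of outputs when some linear predictor makes no errors. Dinitz et al. (2021) learn dual variables that speed up a matching solver. Yang & Yoshida (2026) bound the number of samples needed to learn a Gibbs distribution over matchings.

### 2.4 Counting Approach

With output set $\mathcal Y$, a prediction is determined by $|\mathcal Y|^2$ linear comparisons in $\theta$. This gives sample complexity $O(d\log|\mathcal Y|/\epsilon^2)$; see El Balghiti et al. (2019) and Balcan et al. (2021) for bounds of this kind. The result is $O(dn\log n/\epsilon^2)$ for matchings and $O(d|V|/\epsilon^2)$ for cuts.

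One would like to count only the outputs that $d$ parameters can reach. These correspond to the vertices of a linear image of $P$ in $\mathbb R^d$, called a **shadow**. For shortest paths, the largest two-dimensional shadows have $n^{\Theta(\log n)}$ vertices (Gusfield, 1980; Carstensen, 1983a; Mulmuley & Shah, 2001). Gusfield's upper bound splits a path at its middle vertex. A matching has no comparable split, because half of the rows can occupy exponentially many sets of columns. Hrubeš & Yehudayoff (2021) give the bound $2^{O(n)}$ for the Birkhoff polytope and pose the size of its shadows as an open problem. For cuts in dense graphs, exponentially many vertices do occur (Carstensen, 1983b).

## 3 Approach

We identify the optimal face with two rounds of linear comparisons. The first round examines only short cycles. The second compares the faces that remain possible. The main work is to show that few remain.

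### 3.1 Circuit Formulation

Let $L=\ker A$. By total unimodularity, every nonzero vector of $L$ with minimal support is a multiple of a vector in $\{0,\pm1\}^m$, which we call a **circuit**. For matchings, the circuits are the cycles of $K_{n,n}$ with alternating signs.

Fix an integer $s\ge1$, and call a circuit **short** if it has at most $s$ nonzero entries. For $S\subseteq[m]$, let $L_S$ be the space of vectors in $L$ supported in $S$. Define
$$k(s)=\max\big(\{1\}\cup\{\dim L_S: S\text{ supports no short circuit}\}\big).$$

**Lemma 1.** *For an absolute constant $C$ and $m,n\ge2$:*

*(a) for matchings, $k(s)\le Cn\log n/s$ whenever $s\ge C\log n$;*

*(b) for graph cuts, $k(s)\le\max(1,2m/s)$;*

*(c) for every unimodular task, $k(s)\le\max(1,Cm\log m/s)$.*

These are girth bounds of a classical kind (Bollobás & Szemerédi, 2002), and we do not claim them as new. Appendix A contains proofs.

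### 3.2 Counting Optimal Faces by Type

Let $Q=m^7$. The **type** of $w\in\mathbb R^m$ is the list of signs, in $\{-,0,+\}$, of
$$Q\,(w\cdot Z)-p\,(w\cdot Z'),\qquad Z,Z'\text{ short circuits},\quad p\in\{0,1,\dots,Q\}.\tag{2}$$
The type records approximate ratios between the weights of short circuits. It does not determine the weight of a long circuit, even approximately, and the weights may span arbitrarily many scales. It nevertheless comes close to determining the optimum.

**Theorem 1.** *In a unimodular task with $m\ge18$ coordinates, the weight vectors of any one type have at most $m^{90k(s)}$ distinct optimal faces.*

The proof is in Appendix B. Its key observation is that two weight vectors of the same type, suitably scaled, almost cancel on short circuits. Their difference still separates their optimal solutions. Fixing the approximate value of this difference divides a family of solutions into polynomially many parts. We keep the largest part and repeat. Modulo short circuits there are only $k(s)$ directions in which solutions can differ, and we show that this stops the process after $O(k(s))$ steps.

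Several ingredients have precedents. Fenner et al. (2016) and Gurjar et al. (2018) control short circuits in order to construct weights with a unique optimum. Here the weights are arbitrary and cannot be chosen. We select the $k(s)$ directions by the greedy spanner rule of Althöfer et al. (1993). The final pigeonhole step resembles the analysis of comparison queries by Kane et al. (2018).

### 3.3 Shadow Complexity

Increasing $s$ produces more types and fewer faces per type. The balance is given by
$$\Gamma=\begin{cases}\sqrt n\,\log^{3/2}n&\text{for matchings},\\ \sqrt m\,\log m&\text{for graph cuts},\\ \sqrt m\,\log^{3/2}m&\text{for any unimodular task.}\end{cases}\tag{3}$$

**Theorem 2.** *Every linear image of $P$ in $\mathbb R^d$ has at most $\exp(O(\sqrt d\,\Gamma))$ vertices. In particular, for any real $n\times n$ matrices $w_0,w_1$, the maximum weight of a perfect matching under $w_0+tw_1$ has at most $\exp(O(\sqrt n\log^{3/2}n))$ breakpoints as a function of $t$.*

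*Proof.* We may assume $m\ge18$. Distinct vertices of the image correspond to distinct faces $F(w)$, with $w$ in a fixed subspace of dimension at most $d$. There are at most $(2m+1)^s\le m^{2s}$ short circuits, so (2) lists at most $m^{4s+8}$ linear forms. Any $H$ linear forms on $\mathbb R^d$ have at most
$$\sum_{i=0}^d2^i\binom Hi\le(2H+1)^d\tag{4}$$
sign vectors. By Theorem 1, the logarithm of the number of vertices is $O((ds+k(s))\log m)$.

For matchings with $d\le n/\log n$, take $s=\lceil C\sqrt{n\log n/d}\,\rceil$ in Lemma 1. For larger $d$, the bound $n!$ suffices. In the other two cases, when $d\le m$ take $s=\lceil\sqrt{m/d}\,\rceil$ and $s=\lceil\sqrt{m\log m/d}\,\rceil$, respectively. When $d>m$, use the fact that $P$ has at most $2^m$ faces. The statement about breakpoints is the case $d=2$. □

### 3.4 Sample Complexity Analysis

A bound on the shadow of a single instance does not by itself control how predictions vary jointly across a sample. The two rounds of comparisons do control this, which gives our main learning guarantee.

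**Theorem 3.** *Consider a unimodular task with $d$ linear parameters and any loss with values in $[0,1]$. For every distribution,*
$$N=O\!\left(\frac{d\,\Gamma+\log(1/\delta)}{\epsilon^2}\right)$$
*examples ensure, with probability at least $1-\delta$, that the empirical and expected losses of $f_\theta$ differ by at most $\epsilon/2$ for all $\theta\in\mathbb R^d$. Every empirical risk minimizer is then within $\epsilon$ of the best $f_\theta$.*

The proof is in Appendix B. The bound is uniform in $\theta$, so it also certifies the training Hamming loss of parameters obtained from any surrogate, provided that predictions maximize the potential. It does not say that a surrogate finds the best parameters.

## 4 Lower Bounds

The following lower bounds apply to every learner, including those that output predictors outside the linear class.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following hold for the normalized Hamming loss, $d\ge2$, $\epsilon\le c$ and $\delta\le1/100$.*

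*(a) For all sufficiently large $m$, some graph cut task with at most $m$ coordinates and $|E|\le2|V|$ has sample complexity at least $cd\sqrt m/\epsilon^2$.*

*(b) For all sufficiently large $n$ and $\epsilon\ge1/n$, bipartite matching has sample complexity at least $cd\log^2n/\epsilon^2$.*

Both constructions make the optimizer read a chosen binary digit of one parameter and copy it to a constant fraction of the nodes. The digit readers are variations on the parametric constructions of Carstensen (1983a;b) and Mulmuley & Shah (2001). Appendix C gives them in full.

*Table 1. Worst-case sample complexity under Hamming loss, in units of $d/\epsilon^2$. The lower bounds hold under the conditions of Theorem 4.*

| Task | Counting bound | Theorem 3 | Theorem 4 |
|---|---|---|---|
| Bipartite matching | $O(n\log n)$ | $O(\sqrt n\log^{3/2}n)$ | $\Omega(\log^2n)$ |
| Cuts in sparse graphs | $O(m)$ | $O(\sqrt m\log m)$ | $\Omega(\sqrt m)$ |
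| Unimodular tasks | $O(m)$ | $O(\sqrt m\log^{3/2}m)$ | $\Omega(\sqrt m)$ |

## 5 Conclusions and Future Work

We have shown that $\tilde O(d\sqrt n/\epsilon^2)$ examples suffice to compete with the best linear matching predictor on any distribution, and that the parametric assignment problem has subexponentially many breakpoints. For graph cuts and for unimodular tasks as a class, the square-root dependence is optimal up to logarithms.

Two questions remain. For matchings, we have not closed the gap between $\log^2n$ and $\sqrt n$. By Theorem 4(a), the square root in our general argument cannot be improved, which suggests looking for a property that matchings have and cuts lack. We also give no efficient algorithm for minimizing the empirical Hamming loss.

## Appendix A. Proof of Lemma 1

**(a)** We show that a multigraph with $\nu\ge2$ vertices and no cycle of length at most $s$ has a cycle space of dimension at most $4\nu/\rho$, for every integer $\rho\ge1$ satisfying
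$$(2\rho+1)(2\log_2\nu+2)\le s.$$
Taking $\nu=2n$ and the largest such $\rho$ proves (a).

Root each tree of a spanning forest. While a tree has depth at least $\rho$, detach the subtree rooted at the $\rho$-th ancestor of a deepest vertex. This divides the tree into pieces of diameter at most $2\rho$. All pieces except possibly one have more than $\rho$ vertices.

Contract the tree edges inside each piece. This preserves the dimension of the cycle space. A cycle of length $g$ in the contracted multigraph lifts to a cycle of length at most $g(2\rho+1)$. Hence the contracted multigraph has no cycle of length at most $2\log_2\nu+2$, and in particular no loop.

Discard the components that consist of a single piece. The number of remaining vertices is $p\le2\nu/\rho$. Suppose that $p\ge1$ and that there are at least $2p$ edges. Repeatedly deleting vertices of degree at most two then leaves a nonempty subgraph of minimum degree three. Breadth-first search in this subgraph finds a cycle of length at most $2\log_2p+2$, a contradiction. So there are at most $4\nu/\rho$ edges, which bounds the dimension.

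**(b)** Up to an additive constant, each coordinate of the cut task is a potential difference along an arc of a digraph on $V\cup E\cup\{o\}$, where $o$ has potential zero. Thus $L$ is the cut space of a connected digraph with $m$ arcs.

Let $\dim L_S=k\ge1$. Contracting the arcs outside $S$ leaves $k+1$ vertices, one of which has degree at most $2m/(k+1)$. The cut around that vertex contains a circuit supported in $S$. If $S$ supports no short circuit, then $k+1\le2m/s$.

**(c)** We use the decomposition theorem of Seymour (1980) in the following form. A regular matroid with rank function $r$ that is not graphic, cographic or the rank-five matroid $R_{10}$ has a partition $(E_1,E_2)$ such that, for some $j\in\{0,1,2\}$,
$$r(E_1)+r(E_2)=r(E_1\cup E_2)+j,\qquad|E_1|,|E_2|\ge2^j.$$

Let $\alpha=C\log m$. We prove by induction on $|S|$ that if $S$ supports no short circuit and $k=\dim L_S\ge1$, then
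$$k+2\le\alpha|S|/s.\tag{5}$$
Note that $|S|>s$. Write a basis of $L_S$ as the rows of a matrix with columns indexed by $S$. The columns form a regular matroid of rank $k$, whose cocircuits are the supports of the circuits in $L_S$. Apply Seymour's theorem to the simplification of this matroid.

Adding loops and parallel elements preserves being graphic and preserves being cographic. In the graphic case, the degree argument in (b) gives $k+1\le2|S|/s$. In the cographic case, the bound in (a) with $\nu\le2|S|$ gives $k=O(|S|\log m/s)$; when $s=O(\log m)$ this follows instead from $k\le|S|$. For $R_{10}$ we have $k=5$. Since $|S|>s$, inequality (5) holds in all three cases for large $C$.

Otherwise, extend the partition to a partition $(S_1,S_2)$ of $S$ that keeps parallel elements together. Put $k_i=\dim L_{S_i}$. Then $k_1=k-r(E_2)$ and $k_2=k-r(E_1)$, so $k_1+k_2=k-j$.

If $k_1=0$, then $r(E_1)=j$. This is impossible, because a simple binary matroid of rank $j$ has fewer than $2^j$ elements. So $k_1\ge1$, and likewise $k_2\ge1$. By induction,
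$$k+2\le(k_1+2)+(k_2+2)\le\alpha|S|/s.\qquad\square$$

## Appendix B. Proofs of the Upper Bounds

For $G\subseteq[m]$, let $\|w\|_G$ be the maximum of $w\cdot Z$ over circuits supported in $G$. Let $\tau_G(w)$ be the maximum over short circuits supported in $G$. An empty maximum is zero. Circuits come in pairs $\pm Z$, so both quantities are seminorms.

We use one standard decomposition. Scan the coordinates in any order, adding a coordinate to a set $T$ whenever $T$ would still support no circuit. Each $e\notin T$ has a fundamental circuit $C_e$ with $C_e(e)=1$, supported on $e$ and earlier elements of $T$. For every $u\in L$,
$$u=\sum_{e\notin T}u_eC_e,\tag{6}$$
because the difference of the two sides lies in $L_T=\{0\}$. Scanning $G$ first gives
$$|w\cdot u|\le m\,\|u\|_\infty\|w\|_G\qquad(u\in L_G).\tag{7}$$

Represent each face $F$ by a point $y_F$, the average of at most $m$ of its vertices whose supports cover the support of $F$. This point lies in the relative interior of $F$, and its nonzero entries are at least $1/m$.

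### B.1 Separating Two Solutions of the Same Type

**Lemma 2.** *Let $\mathcal Y$ consist of the representatives of at least two faces $F(w)$, where all the vectors $w$ have the same type. Let $G$ be the union of the supports of the points in $\mathcal Y$. Then there are $h\in\mathbb R^m$ and $y,y'\in\mathcal Y$ with*
$$\|h\|_G\le2,\qquad\tau_G(h)\le1/Q,\qquad h\cdot(y-y')\ge m^{-2}.$$

*Proof.* For each $y\in\mathcal Y$, fix a vector $w^y$ of the given type whose optimal face is represented by $y$.

Let $\bar y$ be the average of at most $m$ members of $\mathcal Y$ whose supports cover $G$. Its entries on $G$ are at least $m^{-2}$. Hence $\bar y+m^{-2}Z\in P$ for every circuit $Z$ supported in $G$. Optimality of $y$ gives $w^y\cdot y\ge w^y\cdot\bar y+m^{-2}\|w^y\|_G$. So for each $y$ there is a $y'\in\mathcal Y$ with
$$w^y\cdot(y-y')\ge m^{-2}\|w^y\|_G.\tag{8}$$

The signs in (2) with $p=0$ show that $\tau_G(w^y)$ is either zero for all $y$ or positive for all $y$.

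Suppose it is zero. Of two distinct faces, one does not contain the other. So some $w^y$ is not constant on $\mathcal Y$, and $\|w^y\|_G>0$ by (7). Take $h=w^y/\|w^y\|_G$, with $y'$ from (8).

Suppose it is positive. Rescale each $w^y$ so that $\tau_G(w^y)=1$. This changes neither its type nor its optimal face. By the signs with $p=Q$, one short circuit $Z^*$ attains $\tau_G$ for all the vectors $w^y$. Now let $Z$ be any short circuit supported in $G$, with its sign chosen to make its weights nonnegative. The signs in (2) with $Z'=Z^*$ place all the numbers $w^y\cdot Z$ in one interval of length $1/Q$. Therefore
$$\tau_G(w^y-w^{y'})\le1/Q\qquad\text{for all }y,y'\in\mathcal Y.$$

Choose $y$ to maximize $\rho=\|w^y\|_G$, and note that $\rho\ge1$. Take $y'$ from (8) and put $h=(w^y-w^{y'})/\rho$. Then $\|h\|_G\le2$ and $\tau_G(h)\le1/Q$. Finally, $w^{y'}\cdot(y-y')\le0$ by optimality of $y'$, so (8) gives $h\cdot(y-y')\ge m^{-2}$. □

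### B.2 Few Directions for a Nested Family of Supports

**Lemma 3.** *Let $G_1\supseteq\dots\supseteq G_J$ be sets of coordinates, and let $k=k(s)$. There is a linear map $a:L\to\mathbb R^k$ with $\|a(u)\|_\infty\le m\|u\|_\infty$ such that, for all $i$, all $u\in L_{G_i}$ and all $h\in\mathbb R^m$,*
$$|h\cdot u|\le m\,\|u\|_\infty\,\tau_{G_i}(h)+m\,\|a(u)\|_\infty\,\|h\|_{G_i}.$$

It is essential that a single map $a$ serves all the sets $G_i$.

*Proof.* Order the coordinates so that every $G_i$ is an initial segment. Construct $T$ and the circuits $C_e$ in this order. Then scan the coordinates $e\notin T$ in the same order, starting from $D=\emptyset$. Add $e$ to $D$ if $T\cup D\cup\{e\}$ supports no short circuit. At the end $T\cup D$ supports no short circuit, so $|D|=\dim L_{T\cup D}\le k$.

If $e$ is not added, some short circuit $Z_e$ is supported on $T$, $e$ and earlier elements of $D$. It must use $e$, and we choose its sign so that $Z_e(e)=1$. By (6),
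$$Z_e=C_e+\sum_{f\in D,\ f\text{ earlier than }e}Z_e(f)\,C_f.$$
In particular, $Z_e$ uses no coordinate later than $e$. Substituting into (6) gives
$$u=\sum_{e\notin T\cup D}u_eZ_e+\sum_{f\in D}a_f(u)\,C_f,\qquad a_f(u)=u_f-\sum_{e\notin T\cup D}u_eZ_e(f).$$
Pad $a$ with zeros to length $k$. Clearly $|a_f(u)|\le m\|u\|_\infty$. If $u$ is supported in an initial segment, then every circuit with a nonzero coefficient in this expression is supported in the same segment. The inequality follows. □

### B.3 Proof of Theorem 1

Let $k=k(s)\le m$ and $J=9k$. Let $\mathcal Y_1$ be the set of representatives of all optimal faces of one type. Since $(2m^2Q)^J=(2m^9)^{9k}\le m^{90k}$, it suffices to derive a contradiction from
$$|\mathcal Y_1|>(2m^2Q)^J.$$

*Constructing a chain.* For $j=1,\dots,J$, apply Lemma 2 to $\mathcal Y_j$. It provides a support $G_j$, a vector $h_j$, and a difference $u_j$ of two members of $\mathcal Y_j$.

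By (7) and $P\subseteq[0,m]^m$, the values of $h_j$ on $\mathcal Y_j$ lie in an interval of length $2m^2$. Divide it into $2m^2Q$ intervals of length $1/Q$. Let $\mathcal Y_{j+1}$ consist of the members whose values fall in the most populated interval. The assumed size of $\mathcal Y_1$ ensures that each of $\mathcal Y_1,\dots,\mathcal Y_J$ has at least two members, so every step is possible.

The supports $G_j$ are nested, $u_j\in L_{G_j}$, and $\|u_j\|_\infty\le m$. For $j>i$, the vector $u_j$ is a difference of two members of $\mathcal Y_{i+1}$. Thus
$$h_i\cdot u_i\ge m^{-2},\qquad|h_i\cdot u_j|\le1/Q\quad(j>i).\tag{9}$$

*Finding a near-dependence.* Take the map $a$ from Lemma 3. For $c\in\{0,\dots,m\}^J$, the point $a(\sum_jc_ju_j)$ lies in $[-Jm^3,Jm^3]^k$. This cube is covered by
$$(2Jm^7)^k\le(18m^8)^k<(m+1)^J$$
boxes of side $m^{-4}$, so two choices of $c$ give points in the same box. Their difference is a nonzero vector $c\in\{-m,\dots,m\}^J$ for which $u=\sum_jc_ju_j$ satisfies
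$$\|a(u)\|_\infty\le m^{-4},\qquad\|u\|_\infty\le Jm^2\le9m^3.$$

*The contradiction.* Let $i$ be the first index with $c_i\ne0$. Then $u\in L_{G_i}$, and Lemma 3 gives
$$|h_i\cdot u|\le9m^4/Q+2m^{-3}=11m^{-3}.$$
On the other hand, (9) and $m\ge18$ give
$$|h_i\cdot u|\ge m^{-2}-Jm/Q\ge m^{-2}-9m^{-5}>17m^{-3}.\qquad\square$$

### B.4 Proof of Theorem 3

For $m<18$ the counting bound of Section 2.4 suffices, so assume $m\ge18$. Fix $N\ge d$ instances. We count the possible lists of predictions on them as $\theta$ varies. The sum in (4) is at most $(2eH/d)^d$ when $H\ge d$.

*First round.* The type of each instance's weight vector is given by the signs of at most $H_1=m^{4s+8}$ linear forms in $\theta$. So there are at most $(2eNH_1/d)^d$ lists of types.

*Second round.* Fix one list of types. By Theorem 1, each instance has at most $m^{90k(s)}$ candidate optimal faces. A candidate $F$ maximizes $w\cdot y_F$ among the candidates exactly when $F\subseteq F(w)$. Hence $F(w)$ is the largest of the maximizing candidates. It is therefore determined by at most $H_2=m^{180k(s)}$ signs of forms $w\cdot(y_F-y_{F'})$. These forms are fixed once the types are fixed, so at most $(2eNH_2/d)^d$ lists of optimal faces remain.

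The number of lists of predictions is thus at most
$$(2eN/d)^{2d}(H_1H_2)^d.$$
Choose $s$ as in the proof of Theorem 2 with $d=1$. Then $\log(H_1H_2)=O((s+k(s))\log m)=O(\Gamma)$.

If the loss functions of the predictors $f_\theta$ pseudo-shatter $N$ labeled instances, there are at least $2^N$ lists of predictions. Hence
$$(N/d)\log2\le2\log(2eN/d)+O(\Gamma),$$
which forces $N=O(d\Gamma)$. So the pseudo-dimension is $O(d\Gamma)$.

For a class of $[0,1]$-valued functions of pseudo-dimension $D$, a sample of size $O((D+\log(1/\delta))/\epsilon^2)$ makes all empirical means accurate to within $\epsilon/2$ with probability at least $1-\delta$ (Li et al., 2001). This proves the theorem. □

## Appendix C. Proof of Theorem 4

We reduce from binary classification. Learning the class of all binary functions on $D$ points to excess error $\epsilon<1/64$, with failure probability below $1/64$, takes $\Omega(D/\epsilon^2)$ examples (Anthony & Bartlett, 1999, Theorem 5.2). The bound is proved by averaging over distributions, so it also covers randomized learners.

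In each construction the weights are affine in a number $t$ from a finite set, and the prediction displays a chosen one of $K$ binary digits of $t$. Replace each weight $\alpha+\beta t$ by $\alpha\theta_d+\beta\theta_l$. The choices of a digit and of $l<d$ give $D=(d-1)K$ instances. With $\theta_d=1$, the other parameters can make these instances display any binary pattern.

We also use the following observation. If a collection of binary classifiers has average excess error $\eta$ over the Bayes classifier, then their majority vote has excess error at most $2\eta$. Indeed, wherever the vote differs from the Bayes classifier, so do at least half of the classifiers.

### C.1 Graph Cuts

Let $t=\sum_{i=1}^qb_i2^{-i}+2^{-q-1}$ with $b\in\{0,1\}^q$. Use binary variables $y_i,\bar y_i$ for $i\le q$, a hub variable $v$, and $R=(q+1)^2$ leaves $z_1,\dots,z_R$. Define
$$T_i=y_i\Big(t-2^{-i}-\sum_{l<i}2^{-l}(1-\bar y_l)\Big)+\bar y_i\Big(2^{-i}+\sum_{l<i}2^{-l}y_l-t\Big).$$
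To display digit $i^*$, use the score
$$\sum_{i=1}^q\gamma^iT_i+\gamma^{q+1}v\big(y_{i^*}-\tfrac12\big)+\gamma^{q+2}\sum_{j=1}^Rz_j\big(v-\tfrac12\big).$$
All pairwise coefficients are nonnegative. Joining the hub to every $y_i$ gives one graph that serves all $i^*$. It has $q^2+R\le2|V|$ edges and $O(q^2)$ coordinates, so we may take $q=\Theta(\sqrt m)$.

Suppose $(y_l,\bar y_l)=(b_l,1-b_l)$ for all $l<i$. Then
$$T_i=(y_i-\bar y_i)\Big(t-2^{-i}-\sum_{l<i}b_l2^{-l}\Big).$$
The second factor is positive if $b_i=1$ and negative otherwise. So $T_i$ is uniquely maximized by $(y_i,\bar y_i)=(b_i,1-b_i)$. There are finitely many labelings and values of $t$, so for small enough $\gamma>0$ the terms of the score are maximized lexicographically. In the unique optimal labeling, every leaf equals $b_{i^*}$.

Convert a binary label into a node labeling by giving it to every leaf and giving independent fair bits to all other nodes. On those other nodes every predictor has expected loss $1/2$. The leaves make up at least half of the nodes, and some $f_\theta$ displays the Bayes classifier on them. Excess Hamming loss $\epsilon$ therefore gives a binary classifier with excess error at most $4\epsilon$, by majority vote over the leaves. With $D=(d-1)q$, this proves (a). □

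### C.2 Bipartite Matchings

Let $B=2^q$ and $t\in\{(j+\frac12)B^{-q}:0\le j<B^q\}$. The first $q$ base-$B$ digits of $t$ contain $K=q^2$ freely chosen bits.

*Reading digits with a shortest path.* We define layered graphs $\mathcal A_0,\dots,\mathcal A_q$, where $\mathcal A_i$ has $2^i-1$ layers of arcs. Vertices carry integer positions. From position $p$ there is an arc to position $p+r$ for each jump $r\in\{0,\dots,B-1\}$. Arc costs are affine in $t$. We maintain the following properties for every allowed $t$ and every starting position $0\le p\le(2^q-2^i)B$:

1. The cheapest path through $\mathcal A_i$, with free endpoint, is unique. Its jumps and its cost do not depend on $p$.
2. For each $1\le l\le i$, its jump in layer $2^{l-1}$ is the $l$-th base-$B$ digit of $t$.

The graph $\mathcal A_0$ has no arcs. Form $\mathcal A_i$ from a copy of $\mathcal A_{i-1}$, a middle layer of cost zero, and a second copy of $\mathcal A_{i-1}$. The second copy is entered at a position of at most $(2^q-2^{i-1})B$, so the properties apply to it. The cheapest paths therefore use the same prescribed jumps in both copies and an arbitrary middle jump.

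Now add a small multiple $\gamma_i>0$ of the following costs:

- For each $l<i$, an arc with initial position $p'$ and jump $r$ in layer $2^{l-1}$ of a copy receives $-p'rB^{i-l}$ in the first copy and $+p'rB^{i-l}$ in the second.
- A middle arc with jump $r$ receives $r(r+1)/2-rB^it$.

There are finitely many paths, starting positions and values of $t$. So for small $\gamma_i$, the new cheapest paths are those old cheapest paths that minimize the added cost.

Consider an old cheapest path with middle jump $r$, and let $\sigma$ be the sum of its jumps in one copy. Corresponding positions in the two copies differ by $\sigma+r$. By property 2, its added cost is
$$(\sigma+r)B\lfloor B^{i-1}t\rfloor+\frac{r(r+1)}2-rB^it .$$
This does not depend on $p$. Up to a term independent of $r$, it equals
$$\tfrac12\big(r+B\lfloor B^{i-1}t\rfloor+\tfrac12-B^it\big)^2 .$$
Since $B^it$ is not an integer, the unique minimizer is $r=\lfloor B^it\rfloor-B\lfloor B^{i-1}t\rfloor$, the $i$-th digit of $t$. The middle layer has index $2^{i-1}$, so both properties hold for $\mathcal A_i$.

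*Displaying a bit with a matching.* Start $\mathcal A_q$ at a source with position zero. Give each vertex a binary flag. The flag starts at zero, is set to the desired bit of the jump in the appropriate layer, and is otherwise preserved. This graph has at most $4\cdot8^q$ vertices. Choose $q=\Theta(\log n)$ with $4\cdot8^q\le n/2-1$. Arrange the remaining $R\ge n/2+1$ vertices in a chain $c_1\to\dots\to c_R$ of cost zero.

Add arcs of cost zero from final vertices with flag zero to the source, from final vertices with flag one to $c_1$, and from $c_R$ to the source. Put a loop of cost zero at every vertex except the source. Give all other ordered pairs a sufficiently large constant cost, and let the potentials be the negated costs.

Every directed cycle other than a loop passes through the source. The optimal permutation therefore consists of the cheapest path, closed into a cycle, together with fixed points. For $j<R$ it maps $c_j$ to $c_{j+1}$ if the chosen bit is one, and fixes $c_j$ otherwise.

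*The reduction.* Convert the binary label one into the cyclic shift of the chain, and the label zero into the identity on the chain. In both cases permute the other vertices uniformly at random. For any predictor, the expected number of correct assignments outside $c_1,\dots,c_{R-1}$ lies in $[0,2]$.

Each $j<R$ defines a binary classifier, which outputs one exactly when the predictor maps $c_j$ to $c_{j+1}$. Its error is at most the probability that $c_j$ is mismatched. Some $f_\theta$ attains the Bayes error at all these nodes. Since $R-1\ge n/2$, excess Hamming loss $\epsilon\ge1/n$ gives these classifiers an average excess error of at most $2(\epsilon+2/n)\le6\epsilon$. Their majority vote has excess error at most $12\epsilon$. With $D=(d-1)q^2$, this proves (b). □
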